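# A Sharp Threshold for Sharing Pattern Submodels

Claude

*Autonomous unpublished manuscript*

## Abstract

When inputs can be missing at test time, every missingness pattern has its own optimal predictor. Sharing pattern submodels describe all of these predictors by one main model and a sparse correction for each pattern. We determine when such a description is guaranteed to exist and when it can be learned from few samples. Suppose that $d$ Gaussian covariates have a conditional independence graph with branching number $b$, that the outcome depends on $s$ of them, and that each is missing independently with probability $p$. Both questions have a sharp threshold at $pb=1$. Below it, optimal submodels need $O(s)$ specialized coefficients on average, and the minimax excess risk from $n$ samples has the complete-data order $s\log(d)/n$. This holds for an unknown graph and with no bound on the eigenvalues of the covariance. Above it, accurate prediction can require $\Omega(d/\log d)$ specialized coefficients and $\Omega(d/\log d)$ samples, even when $s=1$ and both the graph and the regression coefficients are known. For graphs of maximum degree $D\ge3$, the threshold for sparse specialization is exactly $1/(D-1)$.

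## 1 Introduction

A linear model with $d$ inputs gives rise to as many as $2^d$ prediction problems once its inputs can be missing. *Pattern submodels* solve these problems separately (Fletcher Mercaldo and Blume, 2020). This is not possible when most patterns seen at test time never occur in training.

Stempfle, Panahi and Johansson (2023) proposed *sharing pattern submodels* (SPSM), in which each submodel is a common main model plus a sparse specialization. They showed that, for Gaussian covariates, a coefficient needs no specialization unless its variable is adjacent to a missing one in the conditional independence graph. They asked when optimal specializations are sparse and when they can be recovered, and studied recovery in the large-sample limit with fixed patterns. This leaves open whether a sparse graph delivers the two intended benefits of sharing, a short description and a small sample size.

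We show that the answer is governed by percolation. Specializations live on the boundaries of clusters of missing variables, and these clusters stay small when the missingness rate times the branching number of the graph is below one. Chandrasekher, El Alaoui and Montanari (2020) used a condition of this type, along with a known graph and bounded eigenvalues, to analyze imputation. We prove that the percolation condition suffices alone, and that it cannot be relaxed. As soon as the missingness rate exceeds the threshold, the sample size needed by *any* method jumps from logarithmic to nearly linear in $d$.

Section 2 states the problem and Section 3 defines our estimator. Section 4 gives the results, which are proven in full in the appendix.

## 2 Prediction with Missing Values on a Graph

Let $X\in\mathbb R^d$ be the covariates and $Y$ the outcome. We identify a mask $m$ with the set of missing indices and write $X_{\lnot m}$ for the observed covariates. The learner receives $n$ independent copies of $(M,X_{\lnot M},Y)$. A predictor $f=\{f_m\}$ has excess risk
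$$
\mathcal E(f)=\mathbb E\big[(f_M(X_{\lnot M})-f^*_M(X_{\lnot M}))^2\big],\qquad f_m^*=\mathbb E[Y\mid X_{\lnot m},M=m].
$$

Fix an integer $b\ge2$ and $p\in(0,1)$. Throughout, $c$ and $C$ are positive constants that depend only on $(b,p)$ and may change between occurrences.

A graph has *branching number at most $b$* if, for every $\ell\ge1$, at most $2b^\ell$ induced paths with $\ell$ edges start at any vertex. Such a graph has maximum degree at most $2b$. The class includes every graph of maximum degree $b+1$. It also includes the line graph of every such graph, where an induced path has at most $2b$ first steps and at most $b$ choices at each later step. Let $\mathcal S_b$ be the set of positive definite matrices $\Sigma$ whose inverse $\Theta$ is supported on the diagonal and the edges of some graph in this class.

**Condition 1 (Sparse linear-Gaussian system).** $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal S_b$, and $Y=\theta^\top X+\epsilon$ with independent, nondegenerate, centered Gaussian noise. Moreover, $\|\theta\|_0\le s$ and $\operatorname{Var}Y\le1$.

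**Condition 2 (Missingness rate).** $M$ is independent of $(X,Y)$, and $\Pr(j\in M\mid M\setminus\{j\})\le p$ for every $j$.

We speak of *independent masks* when all variables are missing independently with probability exactly $p$. The minimax risk $\mathcal E^*(n,d,s)$ is the infimum of all $t$ such that some estimator achieves $\mathcal E(\hat f)\le t$ with probability at least $3/4$, for independent masks and every system obeying Condition 1.

### 2.1 Sharing Models

A *sharing model* has the form
$$
f_m(x)=(\theta'_{\lnot m}+\Delta_m)^\top x_{\lnot m}+\alpha_m ,
$$
with main model $\theta'$, specializations $\Delta_m$ and intercepts $\alpha_m$. We measure the length of its description by $\mathbb E\|\Delta_M\|_0$. Under Conditions 1 and 2, the Bayes predictor is the sharing model with $\theta'=\theta$, $\alpha_m=0$ and
$$
\Delta^*_m=\Sigma_{\lnot m,\lnot m}^{-1}\Sigma_{\lnot m,m}\theta_m . \tag{1}
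$$
This is Proposition 1 of Stempfle et al. (2023). The formula requires that conditioning on the mask leaves $\mathbb E[X_m\mid X_{\lnot m}]$ unchanged, which Condition 2 ensures.

## 3 Fitting Sharing Models without Eigenvalue Bounds

Condition 1 permits nearly collinear covariates, so small entrywise errors in $\Sigma$ can cause arbitrarily large errors in (1). Our estimator therefore uses only scale-free statistics. Put $\psi=s\log(d)/n$ and split the sample into two halves.

**Fitting the covariates.** For a nonempty $T\subseteq[d]$, let $\mathcal A_T$ consist of the events
$$
\{(m,x):\ \varphi_{\Gamma_1}(x_{T\setminus m})>\varphi_{\Gamma_2}(x_{T\setminus m})\},
$$
where $\Gamma_1,\Gamma_2$ are positive definite matrices indexed by $T$ and $\varphi_\Gamma$ is the relevant marginal density of $\mathcal N(0,\Gamma)$. Let $P_n(A)$ be the frequency of $A$ in the first half of the data. Draw independent standard normal vectors $g^{(i)}$. For a candidate $\Sigma'$, let $P_n^{\Sigma'}(A)$ be the frequency of $A$ among the simulated records $(m^{(i)},(\Sigma'_{T,T})^{1/2}g^{(i)}_T)$, which reuse the observed masks. Set
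$$
\hat\Sigma\in\arg\min_{\Sigma'\in\mathcal S_b}\ \max_T\ |T|^{-5}\sup_{A\in\mathcal A_T}|P_n(A)-P_n^{\Sigma'}(A)| . \tag{2}
$$
This applies the minimum distance method of Yatracos (1985) to all marginals at once.

**Fitting the main model.** Let $\hat X$ be $X$ with its missing entries replaced by their conditional means under $\hat\Sigma$. Let $\Psi_n(\theta',u)$ be the average of $\operatorname{sgn}(u^\top\hat X)\operatorname{sgn}(Y-\theta'^\top\hat X)$ over the second half of the data. Set
$$
\hat\theta\in\arg\min_{\|\theta'\|_0\le s}\ \sup_{\|u\|_0\le2s}|\Psi_n(\theta',u)| . \tag{3}
$$
This is a sparse regression depth estimator (Rousseeuw and Hubert, 1999; Gao, 2020). Both objectives take finitely many values, so the minima are attained.

**Prediction.** The predictor $\hat f$ is $\hat\theta^\top\hat X$, clipped to $[-\psi^{-1/2},\psi^{-1/2}]$. Before clipping, it is the sharing model obtained by inserting $(\hat\Sigma,\hat\theta)$ in (1). It is defined for all patterns, including those absent from the training data.

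## 4 The Threshold for Sharing

### 4.1 When Does Sharing Succeed?

Below the threshold, sparsity follows by counting paths.

**Proposition 1 (Sparse specializations).** *Under Conditions 1 and 2 with $pb<1$,*
$$
\mathbb E\|\Delta^*_M\|_0\le \frac{2spb}{1-pb}.
$$

Learning requires two further properties. Neither involves the spectrum of $\Sigma$.

**Proposition 2 (No direction is hidden).** *Under the same assumptions, there is $\gamma=\gamma(b,p)>0$ such that $X^*=\mathbb E[X\mid X_{\lnot M},M]$ satisfies $\operatorname{Cov}(X^*)\succeq\gamma\Sigma$.*

**Proposition 3 (Masks can be removed at polynomial cost).** *Under the same assumptions, there are constants $a,C_0$, depending only on $(b,p)$, with the following property. Let $\Sigma'$ be positive definite, and suppose that for every $T$,*
$$
\mathbb E_M\,\mathrm{TV}\big(\mathcal N(0,\Sigma_{T\setminus M,T\setminus M}),\ \mathcal N(0,\Sigma'_{T\setminus M,T\setminus M})\big)\le\delta|T|^5 . \tag{4}
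$$
*If $\|u\|_0\le k$ and $C_0\delta k^a\le1/2$, then $|u^\top(\Sigma'-\Sigma)u|\le C_0\delta k^a\,u^\top\Sigma u$.*

A set of $k$ variables may be fully observed with probability only $(1-p)^k$. Proposition 3 replaces this exponential loss by a polynomial one, which the exponential tails of the cluster sizes can absorb.

**Theorem 1 (Below the threshold).** *Assume Conditions 1 and 2, $pb<1$, $d\ge2$ and $\psi\le c$. With probability at least $1-d^{-2}$,*
$$
\mathcal E(\hat f)\le C\,\frac{s\log d}{n}\qquad\text{and}\qquad(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta)\le C\,\frac{s\log d}{n}.
$$
*The fitted specializations satisfy the bound of Proposition 1. The estimator is given neither the graph nor the law of $M$.*

*Proof sketch.* The estimate (2) satisfies (4) with $\delta^2$ of order $\log(d)/n$. Proposition 3 then controls the imputation error on each cluster. By Proposition 2, the imputed covariates retain enough variation for (3) to locate $\theta$. Appendix A.3 gives the full proof. ∎

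### 4.2 When Does Sharing Fail?

In the lower bounds, the outcome is the fixed and known function
$$
Y=(X_1+\epsilon')/2,\qquad \epsilon'\sim\mathcal N(0,1). \tag{5}
$$
Without missing values at test time, there would be nothing to learn.

**Theorem 2 (Above the threshold).** *Let the masks be independent, $pb>1$ and $d\ge C$. There is a graph $G$ on $[d]$ with branching number at most $b$ such that the following hold for systems obeying Condition 1, with outcome (5) and precision matrix supported on $G$.*

*(a) For every $n$ and every estimator, even one given complete training data, there is such a system for which, with probability at least $1/2$,*
$$
\mathcal E(\hat f)\ge c\min\Big\{1,\frac{d}{n\log d}\Big\}.
$$

*(b) There is such a system for which every sharing model, with any main model, satisfies*
$$
\mathcal E(f)+\frac{\log d}{d}\,\mathbb E\|\Delta_M\|_0\ge c .
$$

*The condition number of $\Sigma$ is at most $(dn)^C$ in (a) and at most $d^C$ in (b).*

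*Proof sketch.* The covariates are flows on the edges of a long network, and $X_1$ is the total flow. A missing path from source to sink hides $X_1$ from all observed flows. However, $X_1$ is also the sum of the flows across each of about $d/\log d$ disjoint cuts. We attach a weak sensor of $X_1$ to each cut, using only local interactions. The optimal predictor must combine all these sensors, and their signs must be learned. Appendices A.4 and A.5 give the full proof. ∎

**Corollary 1 (Sharp threshold).** *For $d\ge C$ and $1\le s\le\sqrt d$,*
$$
\mathcal E^*(n,d,s)\asymp\min\Big\{1,\frac{s\log d}n\Big\}\ \text{ if }pb<1,
\qquad
\mathcal E^*(n,d,s)\gtrsim\min\Big\{1,\frac d{n\log d}\Big\}\ \text{ if }pb>1 .
$$

### 4.3 Relationship to the Maximum Degree

The graph in Theorem 2 is a line graph, with maximum degree $2b$. A second construction shows that sparsity already fails at maximum degree $b+1$.

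**Theorem 3 (Bounded degree).** *Let the masks be independent, $pb>1$ and $d\ge C$. Put $\nu=\log(pb)/(2\log b)$. There is a system obeying Condition 1, with outcome (5) and a precision graph of maximum degree $b+1$, for which every sharing model satisfies*
$$
\mathcal E(f)+d^{-\nu}\,\mathbb E\|\Delta_M\|_0\ge c .
$$

The proof is in Appendix A.6. Together with Proposition 1, it places the threshold for sparse specialization at exactly $1/(D-1)$ for maximum degree $D\ge3$. For the sample size, Theorems 1 and 2 place the transition between $1/(D-1)$ and $1/\lfloor D/2\rfloor$ when $D\ge4$.

## 5 Related Work

*Prediction with missing values.* Le Morvan et al. (2020) approximate the Gaussian Bayes predictor by a network whose weights are shared across patterns. Ayme et al. (2022) give rates for pattern-by-pattern regression in terms of the complexity of the mask distribution. Yu et al. (2026) use a shared vector with sparse deviations as a model for blockwise missingness. Our results identify when the sparsity of such deviations follows from the covariate distribution.

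*Sparse regression with missing covariates.* Loh and Wainwright (2012), Wang et al. (2019) and Risebrow and Berrett (2026) obtain rates for estimating $\theta$ under eigenvalue assumptions. The closest work is that of Chandrasekher et al. (2020, Theorem 6). They assume $p(D-1)<1$, a known graph, eigenvalues of $\Sigma$ bounded above and below, and a lower eigenvalue bound for the imputed covariance. We borrow their use of missing clusters as Markov blankets; see also Cassandro et al. (2011). Theorem 1 keeps only the first of their four assumptions, although their estimator is computationally efficient and ours is not. Misra et al. (2020) learn Gaussian graphical models from complete data without a condition number bound. The exponential lower bounds of Caramanis et al. (2026) use masks that depend on the data, whereas ours use independent masks.

*Techniques.* Kelner et al. (2021) embed dense constraints in sparse, ill-conditioned precision matrices to obtain lower bounds against preconditioned Lasso. Our use of near-copies follows that idea. The link between erased paths and lost information is familiar from topological codes (Stace et al., 2009). Lemma 3 adapts the sprinkling argument of Ajtai et al. (1982) and Alon et al. (2004).

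## 6 Conclusion

A sparse conditional independence graph guarantees short descriptions and logarithmic sample sizes when $pb<1$, and guarantees neither when $pb>1$. Below the threshold, collinearity affects neither guarantee. Above it, our constructions use collinearity to defeat both, and we claim no threshold for bounded condition numbers. Our upper bound concerns the estimator of Section 3, not the $\ell_1$-penalized SPSM objective. Efficient algorithms, the critical case $pb=1$, and the exact sample-size threshold in terms of maximum degree remain open.

## A Technical Appendix

For a random variable, $\|\cdot\|$ is the $L^2$ norm, with the mask held fixed. For a vector, $|\cdot|$ is the Euclidean norm. Besides textbook inequalities, we use three published facts.

- **(F1)** For a class of VC dimension $V$ and $x\ge1$, with probability at least $1-e^{-x}$, all frequencies in $n$ independent samples are within $C\sqrt{(V+x)/n}$ of their probabilities (Devroye and Lugosi, 2001, Chapters 2–4).
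- **(F2)** A class with $q$ real parameters, whose membership can be decided by $t$ arithmetic operations, comparisons and exponentials, has VC dimension $O(t^2q^2)$ (Anthony and Bartlett, 1999, Theorem 8.14).
- **(F3)** There is $h=h(b)>0$ such that, for every $g$ and all sufficiently large even $w$, some $(b+1)$-regular graph on $w$ vertices has girth above $g$ and at least $h|U|$ edges leaving each set $U$ with $|U|\le w/2$. A random regular graph has the first property with probability bounded away from zero and the second with probability tending to one (Bollobás, 1980, 1988).

### A.1 Clusters, and proofs of Propositions 1 and 2

In Appendices A.1–A.3, assume $pb<1$. Let $G$ be a graph with branching number at most $b$ that supports $\Theta$. The *clusters* of $m$ are the components of the subgraph induced on $m$. Write $\bar K$ for a set $K$ together with its neighbors. Let $L_j(m)=|\bar K|$ if $j$ belongs to the cluster $K$, and let $L_j(m)=0$ if $j\notin m$.

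By Condition 2, given the states of any other vertices, $\ell$ specified vertices are all missing with probability at most $p^\ell$. They are all observed with probability at least $(1-p)^\ell$.

**Lemma 1.** *$\Pr(L_j>t)\le Ce^{-ct}$ for all $j$ and $t\ge0$.*

*Proof.* Choose $r$ with $2(pb)^r\le1/2$. If $j$ is missing, put it in a queue. At each step, remove a vertex $v$ from the queue and run a breadth-first search from $v$, to depth $r$, through previously unrevealed missing vertices. Add the missing vertices at depth exactly $r$ to the queue.

Each added vertex ends an induced path from $v$ whose other $r$ vertices are newly revealed and missing. So the number added in a step has conditional mean at most $1/2$, and it is at most $(2b)^r$. The queue survives $t$ steps only if at least $t$ vertices are added. By Azuma's inequality, this has probability at most $e^{-ct}$. Each step reveals at most $C$ vertices, and when the queue empties, the cluster and all its neighbors have been revealed. ∎

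Give the linear forms in $X$ the covariance inner product. Let $\Pi_A$ be the orthogonal projection onto $\operatorname{span}\{(\Theta X)_j:j\in A\}$. We have
$$
\operatorname{Cov}((\Theta X)_j,X_k)=\mathbf 1_{j=k},\qquad \operatorname{Cov}((\Theta X)_j,(\Theta X)_k)=\Theta_{jk}.
$$
The first identity gives $\Pi_mg=g-\mathbb E[g\mid X_{\lnot m}]$. The second gives $\Pi_A\Pi_{A'}=0$ whenever $\bar A\cap A'=\emptyset$. Hence
$$
\Pi_m=\sum_{K\text{ cluster of }m}\Pi_K . \tag{6}
$$
The form $\Pi_K(u^\top X)$ involves only variables in $\bar K$, and it vanishes if $u_K=0$.

*Proof of Proposition 1.* We have $f_m^*=\theta^\top X-\Pi_m(\theta^\top X)$. By (6), the coefficient of an observed vertex $k$ is specialized only if $k$ is adjacent to a cluster $K$ containing some $j\in\operatorname{supp}\theta$. A shortest path from $j$ to $k$ within $K\cup\{k\}$ is induced. If it has $\ell$ edges, it has $\ell$ missing vertices. Thus $\mathbb E\|\Delta_M^*\|_0\le s\sum_{\ell\ge1}2(pb)^\ell$. ∎

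*Proof of Proposition 2.* We must show that $Q=\mathbb E[I-\Pi_M]\succeq\gamma I$. Let $\pi_K$ be the probability that $K$ is a cluster, and consider only sets with $\pi_K>0$. By (6),
$$
I=Q+A_{\le}+A_{>},\qquad A_\le=\sum_{|\bar K|\le r}\pi_K\Pi_K,\qquad A_>=\sum_{|\bar K|>r}\pi_K\Pi_K .
$$
For any two masks $m,m'$, orthogonality gives $I-\Pi_m\succeq\sum\Pi_K$, where the sum is over the clusters $K$ of $m'$ with $\bar K\cap m=\emptyset$. Averaging over two independent draws of the mask gives $Q\succeq(1-p)^rA_\le$.

The norm of $A_>$ equals that of the block matrix $(\sqrt{\pi_K\pi_{K'}}\,\Pi_K\Pi_{K'})$, indexed by the sets appearing in $A_>$. This is at most the norm of the symmetric scalar matrix $(\sqrt{\pi_K\pi_{K'}}\,\mathbf 1\{K'\cap\bar K\ne\emptyset\})$. The Schur test with weights $\sqrt{\pi_K}\,|\bar K|$ bounds the latter by
$$
\max_K\frac1{|\bar K|}\sum_{K'\cap\bar K\neq\emptyset,\ |\bar K'|>r}\pi_{K'}|\bar K'|\ \le\ \max_j\mathbb E[L_j\mathbf 1\{L_j>r\}] .
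$$
By Lemma 1, this is at most $1/2$ for some $r=r(b,p)$. Then $I/2\preceq(1+(1-p)^{-r})Q$, so $\gamma=(1-p)^r/4$ suffices. ∎

### A.2 Proof of Proposition 3

Let $u\neq0$ be supported on $B$, with $|B|\le k$. By Lemma 1, there is $r\le C\log(2k)$ such that $\max_{j\in B}L_j\le r$ with probability at least $1/2$. Let $T$ be the set of vertices within distance $r$ of $B$, so that $|T|\le(2k)^C$. Let $H(m)$ be the total variation distance in (4) for this $T$ and the mask $m$.

Let $\mathcal K$ be the family of unions of at most two connected sets, each of which meets $B$ and has at most $r$ vertices. A vertex lies in at most $(2b+1)^{2r}$ connected sets of size at most $r$, so $|\mathcal K|\le(2k)^C$. For $A\in\mathcal K$, we have $\Pr(M\cap A=\emptyset\mid M\setminus A)\ge(1-p)^{2r}$. Therefore
$$
\mathbb E\max_{A\in\mathcal K}H(M\setminus A)\le|\mathcal K|(1-p)^{-2r}\,\mathbb EH(M)\le(2k)^C\delta .
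$$
By Markov's inequality, there is a mask $m$ such that $\max_{j\in B}L_j(m)\le r$ and $H(m\setminus A)\le(2k)^C\delta$ for all $A\in\mathcal K$.

Let $K_1,\dots,K_\ell$, with $\ell\le k$, be the clusters of $m$ that meet $B$. By (6), $g=u^\top X$ has the orthogonal decomposition
$$
g=g_0+g_1+\dots+g_\ell,\qquad g_0=(I-\Pi_m)g,\quad g_i=\Pi_{K_i}g .
$$
The form $g_0$ involves only $T\setminus m$, and $g_i$ involves only $T\setminus(m\setminus K_i)$. So any two of these forms are supported together on $T\setminus(m\setminus A)$ for some $A\in\mathcal K$.

Total variation does not increase under linear maps, and $\mathrm{TV}(\mathcal N(0,1),\mathcal N(0,t))\ge c\min\{1,|t-1|\}$. Take $a$ and $C_0$ large. Then every form on such a support has variances under $\Sigma'$ and $\Sigma$ that agree up to a factor $1\pm e$, where $e=(2k)^C\delta$. Hence the symmetric bilinear form $\mathsf D$ defined by $\Sigma'-\Sigma$ satisfies $|\mathsf D(g_i,g_j)|\le e\|g_i\|\|g_j\|$ for all $i,j$. Consequently,
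$$
|\mathsf D(g,g)|\le e\Big(\sum_i\|g_i\|\Big)^2\le e(k+1)\|g\|^2 . \qquad∎
$$

### A.3 Proofs of Theorem 1 and Corollary 1

**The covariance estimate.** For fixed $T$, consider the events $\{(m,g):(m,Rg_T)\in A\}$, as the matrix $R$ and the event $A\in\mathcal A_T$ vary. They have $O(|T|^2)$ parameters and can be decided in $O(|T|^3)$ operations. By (F2), their VC dimension is $O(|T|^{10})$. This class covers the simulated records and, after whitening $X_T$, the real ones.

Apply (F1) with $x=C|T|\log d$ and take a union bound over $T$. With probability at least $1-d^{-2}/2$, all frequencies in (2) are within $\delta|T|^5/4$ of their probabilities, where $\delta=C\sqrt{\log(d)/n}$. The objective is then at most $\delta/2$ at $\Sigma$, and so also at $\hat\Sigma$. The two laws therefore give each $A\in\mathcal A_T$ probabilities that differ by at most $\delta|T|^5$. Taking $\Gamma_1=\Sigma_{T,T}$ and $\Gamma_2=\hat\Sigma_{T,T}$ gives (4) for $\Sigma'=\hat\Sigma$. From now on, fix such a $\hat\Sigma$.

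**The imputation error.** Define $\hat L_j$ like $L_j$, using a graph with branching number at most $b$ that supports $\hat\Sigma^{-1}$. For a large constant $C_1$, put
$$
\kappa_U(m)=C_1\delta^2\sum_{j\in U}(L_j(m)+\hat L_j(m))^{2a}.
$$
Applying Lemma 1 to each graph separately gives
$$
\mathbb E\,\kappa_U(M)^2\le C\psi^2\qquad\text{whenever }|U|\le2s. \tag{7}
$$

**Lemma 2.** *If $\kappa_U(m)\le1$ and $u$ is supported on $U$, then under the mask $m$,*
$$
\|u^\top(\hat X-X^*)\|^2\le\kappa_U(m)\operatorname{Var}(u^\top X\mid X_{\lnot m}).
$$

*Proof.* Order the set $J=U\cap m$. For $j\in J$, let $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\hat\mu,\hat\sigma^2)$ be the laws of $X_j$ under $\Sigma$ and $\hat\Sigma$, given $X_{\lnot m}$ and the earlier variables of $J$. Revealing variables only shrinks clusters. By (6), the forms $X_j,\mu,\hat\mu$ therefore involve at most $L_j+\hat L_j$ variables in total. On these variables, Proposition 3 gives relative error $e_j=C_0\delta(L_j+\hat L_j)^a\le1/2$.

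Put $r=X_j-\mu$ and $g=\mu-\hat\mu$. Then $r\perp g$ under $\Sigma$, and $r+g\perp g$ under $\hat\Sigma$. Thus
$$
(1-e_j)\|g\|^2\le\langle g,g\rangle_{\hat\Sigma}=-\langle r,g\rangle_{\hat\Sigma}\le e_j\sigma\|g\|,
$$
so $\|g\|\le2e_j\sigma$. Since each residual minimizes the variance under its own law, we also have $|\hat\sigma^2/\sigma^2-1|\le e_j$. The expected Kullback–Leibler divergence between the two conditional laws is thus at most $Ce_j^2$.

By the chain rule, the expected divergence between the two laws of $X_J$ given $X_{\lnot m}$ is at most $\kappa_U(m)/12$, provided that $C_1$ is large. The lemma is trivial if $u_J=0$. Otherwise, let $v,\hat v>0$ be the two conditional variances of $u^\top X$. Data processing gives
$$
\frac{\|u^\top(\hat X-X^*)\|^2}{\hat v}+\Big(\frac v{\hat v}-1-\log\frac v{\hat v}\Big)\le\frac{\kappa_U(m)}6 .
$$
The bracket is nonnegative, and it exceeds $1/6$ when $v/\hat v\le1/2$. Hence $\hat v\le2v$, and the claim follows. ∎

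**The main model.** Let $\Psi=\mathbb E\Psi_n$. The level sets of the functions averaged in (3) are Boolean combinations of boundedly many $O(s)$-sparse halfspaces, so they have VC dimension $O(s\log d)$. By (F1), $\sup|\Psi_n-\Psi|\le C\sqrt\psi$ with probability at least $1-d^{-2}/2$. Assume this event.

Let $S=\operatorname{supp}\theta$ and
$$
r=Y-\theta^\top\hat X=(Y-\theta^\top X^*)+\theta^\top(X^*-\hat X).
$$
Given the mask, the first term is independent of the observed variables. By Lemma 2, the correlation $\rho$ between $r$ and any nonzero linear form in them satisfies $|\rho|\le\sqrt{\kappa_S(m)}$. For centered Gaussian variables, the product of the signs has mean $(2/\pi)\arcsin\rho$. By (7), $\sup_u|\Psi(\theta,u)|\le C\sqrt\psi$. The definition of $\hat\theta$ then gives $\sup_{\|u\|_0\le 2s}|\Psi(\hat\theta,u)|\le C\sqrt\psi$.

Take $u=\theta-\hat\theta$, which we may assume is nonzero. Put $U=S\cup\operatorname{supp}\hat\theta$ and $g=u^\top\hat X$, so that $Y-\hat\theta^\top\hat X=r+g$. The quantity $\operatorname{sgn}(g)(\operatorname{sgn}(r+g)-\operatorname{sgn}r)$ is nonnegative, and it equals $2$ when $r(r+g)<0$. For a fresh observation, this gives
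$$
2\Pr(r(r+g)<0)\le\Psi(\hat\theta,u)-\Psi(\theta,u)\le C\sqrt\psi . \tag{8}
$$

Every mask satisfies $\|u^\top X^*\|\le\|u^\top X\|$. By Proposition 2, the masks with $\|u^\top X^*\|^2\ge(\gamma/2)\|u^\top X\|^2$ therefore have probability at least $\gamma/2$. By (7) and $\psi\le c$, those that also satisfy $\kappa_U\le\gamma/8$ have probability at least $\gamma/4$. On each of these masks, Lemma 2 gives
$$
\|g\|\ge\sqrt{\gamma/8}\,\|u^\top X\|,\qquad\|r\|\le2,\qquad|\operatorname{corr}(r,g)|\le1/2 .
$$
The angle $\phi$ between $r$ and $r+g$ then satisfies
$$
\sin\phi\ge\frac{\sqrt3\,\|g\|}{2\|r+g\|}\ge c\min\{1,\|u^\top X\|\}.
$$
Their signs differ with probability $\phi/\pi$. Comparing with (8) and using $\psi\le c$ proves $\|u^\top X\|^2\le C\psi$.

**The excess risk.** Let $\bar f$ be $f^*$ clipped at the same level as $\hat f$. If $\kappa_U(m)\le1$, then
$$
\|\hat f_m-\bar f_m\|\le\|\hat\theta^\top(\hat X-X^*)\|+\|u^\top X^*\|\le2\sqrt{\kappa_U(m)}+C\sqrt\psi .
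$$
By (7), the other masks have probability at most $C\psi^2$, and on them $(\hat f_m-\bar f_m)^2\le4/\psi$. Finally, $\mathbb E(f^*-\bar f)^2\le\psi\,\mathbb E(f^*)^4\le3\psi$. Together with (7), these bounds give $\mathcal E(\hat f)\le C\psi$. Proposition 1 uses only the supports of $\Theta$ and $\theta$, so it applies to $(\hat\Sigma,\hat\theta)$ as well. This proves Theorem 1. ∎

*Proof of Corollary 1.* The upper bound follows from Theorem 1, using the zero predictor when $\psi>c$. For the matching lower bound, take $\Sigma=I$ and noise variance $1/2$. The Bayes predictors for $\theta$ and $\theta'$ are at squared distance $(1-p)|\theta-\theta'|^2$, and the divergence per sample is at most $|\theta-\theta'|^2$. There are $e^{cs\log d}$ vectors that are $s$-sparse, have norm $\tau$, and are pairwise at least $c\tau$ apart (Raskutti et al., 2011). Apply Fano's inequality with $\tau^2=c\min\{1,\psi\}$. The case $pb>1$ is Theorem 2(a). ∎

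### A.4 A network with many cuts

From now on, $pb>1$ and the masks are independent.

**Lemma 3.** *For every $N\ge2$ there is a graph $\Gamma_0$ with maximum degree $b+1$ and at most $CN\log N$ edges, with a source of degree one and a set of sinks, such that:*

1. *If edges are open independently with probability $p$, an open path joins the source to a sink with probability at least $c$.*
2. *There are vertex sets $U_1,\dots,U_N$, each containing the source and no sink. The edges $E_t$ leaving $U_t$ end at distinct vertices of degree two, which form a set $W_t$. The sets $W_t$ are disjoint, and $Np^{|W_t|}\le1/2$.*

*Proof.* Choose $p_1\in(1/b,p)$ and $r$ with $(1-1/b)(p_1b)^r>1$. Take a graph $H$ from (F3), with $g$ and $w$ to be fixed below. Let $E_*$ be a maximal set of edges at pairwise distances above $2r$. Then $|E_*|\ge cw$.

Form blocks $H_0,\dots,H_N$ from copies of $H$ by subdividing each $e\in E_*$ twice, which creates an entry vertex and an exit vertex. Join the exit of $e$ in $H_{t-1}$ to the entry of $e$ in $H_t$ through a new middle vertex. These middle vertices form $W_t$. Let $U_t$ consist of $H_0,\dots,H_{t-1}$ and $W_1,\dots,W_{t-1}$. The sinks are the vertices of $H_N$. We open edges in two independent rounds, with probabilities $p_1$ and $p_2$, where $(1-p_1)(1-p_2)=1-p$.

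*First round.* Call an original vertex of a block *heavy* if its open cluster in that copy of $H-E_*$ has at least $L$ vertices. Take $g>2rL+1$. The forward tree of depth $r$ from any vertex contains at most one edge of $E_*$, so $b-1$ of its $b$ branches avoid $E_*$. The open paths of length $r$ in these branches define the first $L$ generations of a branching process with mean $(1-1/b)(p_1b)^r>1$. Its survival probability $\vartheta>0$ does not depend on $L$, and each vertex is heavy with probability at least $\vartheta$.

Changing one edge changes the number of heavy vertices by at most $2L$. By McDiarmid's inequality, a block has at least $\vartheta w/2$ heavy vertices, except with probability $e^{-cw/L^2}$.

*Second round.* Consider two consecutive blocks and the links between them. Let $A,B$ be disjoint sets of at least $\vartheta w/6$ original vertices, each contained in one of the two blocks. We claim that, for a small constant $c_1$, every cut separating $A$ from $B$ has at least $c_1w$ edges.

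If a cut is smaller, expansion places all but $c_1w/h$ original vertices of each block on one side of it. For $c_1<h\vartheta/6$, the two blocks must lie on opposite sides. Fix one endpoint of each $e\in E_*$. For all but $2c_1w/h$ of these edges, the two copies of the endpoint are separated by the cut. These pairs are joined by edge-disjoint paths through the links. So the cut has at least $|E_*|-2c_1w/h\ge c_1w$ edges, which is a contradiction.

By Menger's theorem, at least $c_1w$ edge-disjoint paths join $A$ to $B$. The two blocks and their links have $O(w)$ edges, so half of these paths have length at most $C$. The probability that none opens in the second round is at most $e^{-c_2w}$, with $c_2$ independent of $L$. Given the first round, at most $4^{2w/L}$ pairs $(A,B)$ are unions of heavy clusters. Choose $L$ so that this is at most $e^{c_2w/2}$. Then fix $g$, and take an even $w$ of order $C\log N$ with $C$ large. This gives $Np^{|W_t|}\le1/2$. It also ensures that, with probability at least $1/2$, every block has $\vartheta w/2$ heavy vertices and all these pairs are joined.

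*The source.* On this event, each block has $\vartheta w/6$ heavy vertices in a single open component. Otherwise its heavy vertices could be grouped, by component, into two sets of at least that size that are not joined. These components coincide for consecutive blocks. By averaging, some original vertex of $H_0$ is joined to a sink with probability at least $\vartheta/12$. Make it the source. One of its edges begins an open simple path to a sink with probability at least $\vartheta/(12(b+1))$. Delete its other edges. ∎

### A.5 Proof of Theorem 2

**The graph.** Take $N=\lfloor cd/\log d\rfloor$ and the network of Lemma 3. For each $t$, add a path with $|W_t|$ new vertices, and join these vertices to $W_t$ by a matching. Call the added tree *sensor $t$*. The maximum degree is still $b+1$. Add isolated edges until there are $d$ edges, and let $G$ be the line graph. The isolated edges carry independent standard normal variables, which we omit from the notation.

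Each edge $e$ of $\Gamma_0$ carries a flow $F_e$, and $X_1=F_1$ is the flow out of the source. Orient the edges so that $E_t$ points out of $U_t$. Let $\operatorname{div}_vF$ be the net outflow at $v$. Sums over $v$ exclude the source and the sinks. Then
$$
\sum_{e\in E_t}F_e-F_1=\sum_{v\in U_t}\operatorname{div}_vF . \tag{9}
$$
Each sensor edge $a$ carries a variable $Z_a$. Designate one variable of sensor $t$ as $Z_t$. For $e\in E_t$, let $a(e)$ be the sensor edge that meets $e$ in $W_t$. Write $a\sim a'$ for adjacency in a fixed spanning tree of the line graph of a sensor.

**The distributions.** Let $\tau,\eta>0$ be smaller than a sufficiently small constant, and let $\beta\in\{\pm\tau/\sqrt N\}^N$. Put $\lambda=\eta/d$ and $\Lambda=100d^7/\eta^3$. Define
$$
Q^\circ_\beta=F_1^2+\lambda|F|^2+\Lambda\sum_v(\operatorname{div}_vF)^2+\sum_t(Z_t-\beta_tF_1)^2+\Lambda\sum_{a\sim a'}(Z_a-Z_{a'})^2,
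$$
$$
Q_\beta=Q_\beta^\circ-2\sum_t\beta_t\Big(\sum_{e\in E_t}F_eZ_{a(e)}-F_1Z_t\Big).
$$
The products $F_1Z_t$ cancel in $Q_\beta$, so its matrix is supported on $G$.

On the set $\{Q^\circ_\beta=1\}$, we have $|F_e|\le\lambda^{-1/2}$ and $|Z_t|\le2$. We also have $|Z_{a(e)}-Z_t|\le d\Lambda^{-1/2}$ for $e\in E_t$, and (9) is at most $2d\Lambda^{-1/2}$ in absolute value. The bracket in $Q_\beta$ equals
$$
\sum_{e\in E_t}F_e(Z_{a(e)}-Z_t)+Z_t\Big(\sum_{e\in E_t}F_e-F_1\Big).
$$
Hence $|Q_\beta-Q_\beta^\circ|\le10d^3(\lambda\Lambda)^{-1/2}=\eta$ on this set. By homogeneity, and by expanding the squares for the second bound,
$$
|Q_\beta-Q^\circ_\beta|\le\eta\,Q_\beta^\circ,\qquad|Q^\circ_\beta-Q^\circ_0|\le2\tau\,Q^\circ_0 . \tag{10}
$$
Thus $Q_\beta$ is positive definite, with condition number at most $(d/\eta)^C$.

Let $P_\beta$ and $P^\circ_\beta$ have densities proportional to $e^{-Q_\beta/2}$ and $e^{-Q_\beta^\circ/2}$. Our systems are the laws $P_\beta$, and $P^\circ_\beta$ serves for comparison. By (10), the variance of any linear form under these two laws agrees up to a factor $1\pm2\eta$. Across different $\beta$, it agrees up to a factor $2$.

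Under $P^\circ_\beta$, the following are mutually independent: the vector $F$, the variables $\xi_t=Z_t-\beta_tF_1\sim\mathcal N(0,1)$, and the differences $Z_a-Z_{a'}\sim\mathcal N(0,1/\Lambda)$ for $a\sim a'$. Moreover, $\operatorname{Var}F_1\le1$ under this law. In particular, $P_\beta$ with outcome (5) obeys Condition 1.

**The Bayes predictor.** Call a mask *good* if it contains a path in $\Gamma_0$ from the source to a sink and leaves at least one variable of each sensor observed. Good masks have probability at least $c$ by Lemma 3. Fix one, and choose an observed variable $\tilde Z_t$ from each sensor. Put
$$
\mu_\beta=\mathbb E_{P_\beta}[F_1\mid X_{\lnot m}],\qquad g_\beta=\frac{\beta^\top\tilde Z}{1+\tau^2}.
$$

For any precision matrix $\Theta$ and nonzero $z$ supported on $m$, Cauchy–Schwarz gives
$$
\operatorname{Var}(X_1\mid X_{\lnot m})=(\Theta_{m,m}^{-1})_{11}\ge z_1^2/(z^\top\Theta z).
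$$
Let $z$ be the unit flow along the missing path, with all sensor coordinates zero. Then $Q_\beta^\circ(z)\le1+\tau^2+\eta$. So the conditional variance of $F_1$ under $P_\beta^\circ$ is at least $1/(1+\tau^2+\eta)$. On the other hand,
$$
F_1-g_\beta=\frac{F_1-\beta^\top\xi-\sum_t\beta_t(\tilde Z_t-Z_t)}{1+\tau^2} \tag{11}
$$
has variance at most $1/(1+\tau^2)+\eta$ under $P_\beta^\circ$. Transferring both bounds by (10) and using Pythagoras gives
$$
\|\mu_\beta-g_\beta\|^2\le C\eta\quad\text{under }P_\beta,\text{ and hence under every }P_{\beta'} . \tag{12}
$$

**Part (a).** Set $\tau^2=c\min\{1,N/n\}$ and $\eta=c\tau^2/(nd)$, with small constants. The Varshamov–Gilbert bound gives $e^{N/8}$ vectors $\beta$ with pairwise distances at least $\tau$. For complete observations,
$$
\mathrm{KL}(P^\circ_\beta\|P^\circ_{\beta'})\le\tfrac12|\beta-\beta'|^2\le2\tau^2,\qquad\mathrm{KL}(P_\beta\|P^\circ_\beta)\le d\eta^2 .
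$$
By Fano's inequality, any rule for identifying $\beta$ from $n$ samples of $P^\circ_\beta$ errs with probability at least $3/4$ for some $\beta$. By Pinsker's inequality, the same holds for $P_\beta$ with probability at least $1/2$. Outcomes and masks add no information, since their law given $X$ does not depend on $\beta$.

Take distinct $\beta,\beta'$ from this set and a good mask. The independent noises $\xi_t$, together with (10) and (12), show that $\mu_\beta-\mu_{\beta'}$ is centered Gaussian under $P_\beta$ with standard deviation at least $\tau/2$. So $|\mu_\beta-\mu_{\beta'}|\ge\tau/4$ with $P_\beta$-probability above $0.6$. Pinsker's inequality gives $\mathrm{TV}(P_\beta,P_{\beta'})\le1/4$, so this event has mass at least $1/3$ under $\min(P_\beta,P_{\beta'})$. The Bayes predictor of $Y$ is $\mu_\beta/2$. Therefore every predictor $f$ satisfies
$$
\mathcal E_\beta(f)+\mathcal E_{\beta'}(f)\ge c_3\tau^2
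$$
for a constant $c_3>0$. A predictor with excess risk below $c_3\tau^2/2$ thus identifies $\beta$. This proves (a).

**Part (b).** The next lemma eliminates the main model.

**Lemma 4.** *Assume (5), and let $r_m=X_1-\mathbb E[X_1\mid X_{\lnot m}]$. Let $\mathcal M$ be a family of masks containing $1$, of probability at least $c_0$, and let $k\ge2$. Suppose that, for each $m\in\mathcal M$, every linear form in $(X_1,X_{\lnot m})$ with at most $k$ terms is at distance at least $c_0$ from $r_m$. Then every sharing model satisfies $\mathcal E(f)+\mathbb E\|\Delta_M\|_0/k\ge c'$, where $c'>0$ depends only on $c_0$ and $p$.*

*Proof.* All variables are centered, so deleting the intercepts can only reduce the risk. For $m\in\mathcal M$, let $m'=m\setminus\{1\}$. Then $2(f^*_{m'}-f^*_m)=r_m$, while $2(f_{m'}-f_m)$ has at most $1+\|\Delta_m\|_0+\|\Delta_{m'}\|_0$ terms. So either
$$
\|\Delta_m\|_0+\|\Delta_{m'}\|_0\ge k/2\qquad\text{or}\qquad\|f_m-f^*_m\|+\|f_{m'}-f^*_{m'}\|\ge c_0/2 .
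$$
Average over $\mathcal M$, using that $m\mapsto m'$ is injective and $\Pr(M=m')=\frac{1-p}p\Pr(M=m)$. ∎

Now let $\tau$ and $\eta/\tau^2$ be small constants, and fix any $\beta$. A linear form $g$ with at most $N/2$ terms omits at least $N/2$ sensors entirely. By (11), the form $F_1-g_\beta-g$ has coefficient $-\beta_t/(1+\tau^2)$ on the independent noise $\xi_t$ of each omitted sensor. Its variance under $P^\circ_\beta$ is thus at least $\tau^2/8$. By (10) and (12), $\|r_m-g\|\ge\tau/4$ under $P_\beta$ for every good mask. Lemma 4 with $k=N/2$ proves (b). ∎

### A.6 Proof of Theorem 3

**A tree with weak edges.** Take the complete $b$-ary tree of depth $R=\lfloor\log(d/2)/(2\log b)\rfloor$, with root $1$. Let $I$ be its set of non-leaf vertices. Define
$$
a_0=1/4,\qquad\rho_t=\frac{a_{t-1}}{2b},\qquad a_t=\frac{\rho_ta_{t-1}}2 .
$$
Let $J$ be the symmetric matrix with unit diagonal, with entry $-\rho_t$ on each edge between depths $t-1$ and $t$, and with zeros elsewhere. By diagonal dominance, the eigenvalues of $J_{I,I}$ are at least $1/2$. By the Neumann series, $J_{I,I}^{-1}$ has positive entries.

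Let $W=(JX)_I$, and let $V$ list all the leaf variables but one. If $W=0$, $V=0$ and the remaining leaf is nonzero, positivity gives $X_1\neq0$. So $(X_1,W,V)$ is a basis of the linear forms. Give $X$ the density proportional to $e^{-Q/2}$, where
$$
Q=X_1^2+W^\top J_{I,I}^{-1}W+a_R^2|V|^2 .
$$
Then $X_1$, $W$ and $V$ are independent, and
$$
\|\alpha X_1+z^\top W+y^\top V\|^2=\alpha^2+z^\top J_{I,I}z+|y|^2/a_R^2 . \tag{13}
$$
Differentiating $Q$ gives $(\Theta X)_j=W_j+\mathbf 1_{j=1}X_1$ for $j\in I$. Thus the precision graph consists of the tree edges and edges between leaves.

**Approximations of the residual are dense.** Let $1\in m\subseteq I$, and let $\zeta=\Theta_{m,m}^{-1}e_1$, extended by zeros. Then
$$
r_m=\zeta_1X_1+\zeta^\top W,\qquad\zeta_1\ge1/\Theta_{11}=1/2,\qquad\|r_m\|\le1 .
$$
Suppose that $u^\top X=\alpha X_1+z^\top W+y^\top V$ is within $1/8$ of $r_m$. By (13), $z_1\ge a_0$, $|z|\le2$ and $|y|\le a_R$.

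Let $v_0=1,v_1,\dots,v_R$ be a path from the root to a leaf, with $u_{v_t}=0$ for $1\le t<R$. For these $t$, the equation $u_{v_t}=0$ gives, by induction,
$$
z_{v_t}\ge\rho_tz_{v_{t-1}}-2b\rho_{t+1}\ge2a_t-a_t=a_t .
$$
At the leaf, this forces $u_{v_R}\le-\rho_Ra_{R-1}+a_R=-a_R<0$.

If $u^\top X$ involves only $(X_1,X_{\lnot m})$, it therefore has a nonzero coefficient on every leaf whose parent lies in the missing cluster of the root. Given that the root is missing, these parents form generation $R-1$ of a branching process with mean $pb>1$ and bounded offspring. By the Paley–Zygmund inequality, they number at least $(pb)^{R-1}/2\ge cd^\nu$ with probability at least $c$.

**Reducing the degree.** Replace each leaf $i$ by a path of $b^R$ copies $X_{(i,i')}$, indexed by the leaves $i'$. In $Q$, replace each product $X_iX_{i'}$ of distinct leaves by $X_{(i,i')}X_{(i',i)}$, and use $X_{(i,i)}$ for all other occurrences of $X_i$. Add $\Lambda$ times the squared differences along each path. Each copy has degree at most $3\le b+1$. There are at most $2b^{2R}\le d$ variables, and we add independent ones to reach $d$.

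Compare this quadratic form with the one that has the same path penalties but uses $X_{(i,i)}$ throughout $Q$. Since $Q$ is positive definite, the ratio of the two forms tends to one uniformly as $\Lambda\to\infty$. Under the comparison law, the tree variables have their original distribution, and each copy equals its leaf plus noise that is independent of them and has vanishing variance.

Consider a mask $m\ni1$ that leaves a copy of every leaf observed. As $\Lambda\to\infty$, its residual converges in $L^2$ to the original residual $r_{m\cap I}$. Indeed, under the comparison law, substituting observed copies for the leaves attains the original conditional variance up to $o(1)$, and no predictor does better than that variance. Under the same law, replacing every copy by its leaf in a linear form increases neither the number of terms nor the distance to $r_{m\cap I}$.

Every leaf retains an observed copy with probability at least $1-b^Rp^{b^R}\ge1/2$, independently of $M\cap I$. For large $\Lambda$, there is therefore a family of masks of probability at least $c$ on which every form in $(X_1,X_{\lnot m})$ with at most $cd^\nu$ terms is at distance at least $1/16$ from $r_m$. Also, $\operatorname{Var}X_1\le2$, so Condition 1 holds. Lemma 4 completes the proof. ∎
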